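\documentclass[10pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{property}[theorem]{Property}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\toP}{\overset{P}{\longrightarrow}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Average regression effects given marginal survival\\ under informative censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When hazards are not proportional, a known or estimated marginal survival function can be used to estimate an average regression effect. Consistency is known when censoring is independent and the probability of being at risk stays away from zero. We show that the marginal survival function makes both conditions unnecessary. The probability that a failure is observed may be an unknown, arbitrary positive function of the failure time itself. A weighted partial likelihood is then consistent for the same parameter on the whole time axis, and a variant is consistent for the exact mean of the time-varying coefficient. For coefficients of bounded variation, we find the minimax rate for the first parameter at every level of censoring, and the estimator attains it without tuning. We also obtain asymptotic normality and semiparametric efficiency. An example shows that, without the marginal survival function, even the sign of the effect is not identified.
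\end{abstract}

\section{Introduction}

The model of \citet{cox1972} summarizes the effect of a covariate $Z$ on a failure time $T$ by a single coefficient. Such a summary is still wanted when the effect changes with time, as in the model
\begin{equation}\label{model}
\lambda(t\mid Z)=\lambda_0(t)\exp\{\beta_0(t)'Z(t)\}.
\end{equation}
The partial likelihood does not provide it, since the limit of its maximizer depends on the censoring \citep{struthers}. \citet{xu} removed this dependence with Kaplan--Meier weights. Their estimator converges to a parameter $\beta^*$ which approximates $E[\beta_0(T)]$.

The marginal distribution $F$ of $T$ is sometimes available from another source, such as a registry. \citet{duroux} asked what can be gained from it. Their main theorem states that a consistent parametric estimate of $F$ can replace the Kaplan--Meier estimate, with the same limit $\beta^*$. Other work on average effects allows censoring to depend on covariates \citep{boyd,hattori}. For a binary treatment, \citet{luo} obtain doubly robust $\sqrt n$ inference on an interval where the probability of being at risk is bounded below. All these results take censoring to be independent of $T$, at least given the covariates. That assumption cannot be checked from the sample \citep{tsiatis}. It is usually relaxed through a sensitivity parameter \citep{scharfstein} or a parametric copula \citep{deresa}.

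We show that knowledge of $F$ can take the place of this assumption. Suppose that the probability of observing a failure is $\pi(T)$, where $\pi$ is unknown, positive and merely measurable. Subjects may, for instance, leave a study because their failure is near. We construct a consistent estimator of $\beta^*$ on the whole support of $T$, and a consistent estimator of $E[\beta_0(T)]$ itself. Both allow an additional estimable censoring mechanism that depends on the covariates. When $\beta_0$ has bounded variation, we determine the minimax rate for $\beta^*$, logarithmic factors included, for every distribution of $\pi(T)$. Under a moment condition we prove asymptotic normality and efficiency. We also bound the effect of a misspecified marginal model under non-proportional hazards, a situation that \citet{duroux} left for further study.

Several ingredients have precedents. Nonresponse that depends only on the outcome was studied by \citet{tang}, and \citet{hirano} identify attrition models from an external marginal distribution. The closest work in survival analysis is that of \citet{antoniou} and \citet{arntzen}. They correct a Cox model for outcome-dependent recruitment by using population incidence rates on fixed age groups. Our weights use the statistically equivalent blocks of \citet{tukey}. Spacing and nearest-neighbour weights have been analysed for linear functionals by \citet{lewbel}, \citet{holzmann} and \citet{viel}. Here the functional is not linear. It involves averages over risk sets whose probability tends to zero, and this affects the rate.

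Section \ref{Inf} defines the estimators, and Section \ref{Prop} gives their large sample properties. Section \ref{Eff} contains the lower bound and the efficiency results. Section \ref{Ill} illustrates why the marginal distribution is needed. Three technical lemmas are proved in the Appendix.

\section{Inference given $F(t)$ when censoring is informative}\label{Inf}

Let $(T_i,C_i,Z_i(\cdot))$, $1\le i\le n$, be independent copies of $(T,C,Z(\cdot))$. The failure time $T>0$ has a density, with distribution function $F$, survival function $S$ and cumulative hazard $\Lambda=-\log S$. The process $Z(\cdot)\in\R^d$ is jointly measurable and bounded, and we choose units so that $|Z(t)|\le1$. We observe $X=T\wedge C$, $\Delta=\one\{T\le C\}$ and the covariate up to time $X$. Thus $O=(T,(Z(s))_{s\le T})$ is observed when $\Delta=1$. Its law is denoted by $P$.

For a finite measure $Q$ on the values of $O$, we write $Qf$ or $Q[f]$ for $\int f\,dQ$. The total variation norm is $\|\cdot\|$, and an interval $I$ also stands for the event $\{T\in I\}$. For $r=0,1,2$, let
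\[
y^Q_r(\beta,t)=Q\big[Z(t)^{\otimes r}\exp\{\beta'Z(t)\}\mid T\ge t\big],\qquad
e^Q=\frac{y_1^Q}{y_0^Q},\qquad v^Q=\frac{y_2^Q}{y_0^Q}-(e^Q)^{\otimes2},
\]
and put $y^Q=(y_0^Q,y_1^Q,y_2^Q)$. The score and the information under $Q$ are
\[
U^Q(\beta)=Q[Z(T)-e^Q(\beta,T)],\qquad A^Q(\beta)=Q[v^Q(\beta,T)].
\]
They are the gradient and minus the Hessian of the concave function $Q[\beta'Z(T)-\log y_0^Q(\beta,T)]$. We also need the score residual of \citet{linwei},
\begin{gather*}
\varphi^Q_\beta(O)=Z(T)-e^Q(\beta,T)-\int_{(0,T]}\psi^Q_{\beta,t}(O)\,d\Lambda^Q(t),\\
\psi^Q_{\beta,t}(O)=\{Z(t)-e^Q(\beta,t)\}\frac{\exp\{\beta'Z(t)\}}{y^Q_0(\beta,t)},\qquad
d\Lambda^Q(t)=\frac{Q(T\in dt)}{Q(T\ge t)}.
\end{gather*}
The superscript is dropped when $Q=P$. The average effect $\beta^*$ is the root of $U$. Under model \eqref{model}, $E[Z(T)\mid T=t]=e(\beta_0(t),t)$, so that
\begin{equation}\label{target}
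\int\{e(\beta_0(t),t)-e(\beta^*,t)\}\,dF(t)=0 .
\end{equation}

Our starting point is the following result of \citet{duroux}.

\begin{property}\label{old}
Assume model \eqref{model}, independent censoring, a positive definite limiting information, and the conditions of \citet{andersen} on an interval $[0,\tau]$. Let $S_n$ be a consistent parametric estimate of $S$. Then the root $\tilde\beta$ of the partial likelihood score with weights $S_n(t)/\sum_i\one\{X_i\ge t\}$ converges in probability to the solution of \eqref{target}, the integral being taken over $[0,\tau]$.
\end{property}

Those authors allow $C$ to depend on $Z$. However, their limiting equation averages over subjects with $X\ge t$, and its reduction to \eqref{target} uses the independence of $C$ and $Z$. Their conditions also force $\Pr(X\ge\tau)>0$, so that $[0,\tau]$ cannot be the whole support of $T$.

When censoring is informative, the observed risk sets are not representative. Yet if $\Pr(\Delta=1\mid O)$ depends only on $T$, the observed failures have the correct law of the covariate given $T$. Together with $F$, this determines $P$. We therefore rebuild the risk sets from the observed failures.

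Choose an integer $k\ge1$. Let $N=\sum_i\Delta_i$ and $J=\lfloor(N+1)/(k+1)\rfloor$. For $0<j<J$, the \emph{knot} $t_j$ is the observed failure time of rank $j(k+1)$. Put $t_0=0$, $t_J=\infty$ and $I_j=(t_{j-1},t_j)$. The observed failures in $I_j$ are the \emph{members} of block $j$, and we write $i\in j$ for them. Their number $k_j$ lies between $k$ and $2k$. The index of the block that contains $t$ is $j(t)$.

Let $\hat F$ be a continuous estimate of $F$, possibly $F$ itself. Let $\hat q_i>0$ be corrections for covariate-dependent censoring, equal to $1$ if there is none. We define
\begin{equation}\label{weights}
W_i=\hat F(I_j)\,\frac{1/\hat q_i}{\sum_{l\in j}1/\hat q_l}\quad(i\in j),\qquad
\hat P=\sum_iW_i\,\delta_{O_i},
\end{equation}
with $W_i=0$ for knots and censored subjects. Our estimator $\hat\beta$ is a root of $U^{\hat P}$. It is computed by an ordinary weighted Cox regression on the observed failures.

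To estimate $E[\beta_0(T)]$ when a bound $|\beta_0|\le V$ is known, we fit one coefficient per block, as in the histogram sieve of \citet{murphy}:
\[
\hat\beta_j\in\operatorname*{arg\,max}_{|\beta|\le V}\hat P\big[\{\beta'Z(T)-\log y_0^{\hat P}(\beta,T)\}\one_{I_j}\big],
\qquad \bar\beta=\sum_j\hat F(I_j)\hat\beta_j .
\]
If $U^{\hat P}$ has no root we set $\hat\beta=0$. If $J=0$ we set $\hat\beta=\bar\beta=0$ and regard $(0,\infty)$ as a single block.

\section{Statistical properties of the estimators}\label{Prop}

As in \citet{duroux}, we distinguish conditional inference, where the error in $\hat F$ is disregarded, from marginal inference, where it is taken into account. The first three of the following assumptions suffice for consistency.

\begin{enumerate}[(A)]
\item \textit{(Average effect) The equation $U(\beta)=0$ has a root $\beta^*$, and the smallest eigenvalue $\kappa$ of $A=A(\beta^*)$ is positive.}
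\item \textit{(Censoring) $\Pr(\Delta=1\mid O)=\pi(T)q(O)$ for measurable functions $\pi$ and $q$ with values in $(0,1]$. Whenever $S(\tau)>0$,}
\[
\frac1n\sum_i\Delta_i\one\{X_i\le\tau\}\,\big|1/\hat q_i-1/q(O_i)\big|\toP0 .
\]
\item \textit{(Marginal survival) $\sum_j|\hat F(I_j)-F(I_j)|\toP0$.}
\item \textit{(Regularity) Assumption (B) holds with $q=\hat q_i=1$, and one of the following holds.}
\begin{enumerate}
\item[(D1)] \textit{The function $\pi$ is nonincreasing.}
\item[(D2)] \textit{The covariate is constant in time, model \eqref{model} holds, and the supremum norm and total variation of $\beta_0$ are at most $V$.}
\end{enumerate}
\item \textit{(Moderate censoring) $E[\pi(T)^{-1-\eta}]<\infty$ for some $\eta>0$. Moreover $k/\log n\to\infty$ and $\log k/\log n\to0$, as for $k=\lceil\log^2n\rceil$.}
\end{enumerate}

Provided that $\pi>0$, assumption (B) holds with $q=1$ whenever $C$ is independent of $Z$ given $T$, whatever the dependence between $C$ and $T$. Independent censoring is the special case $\pi(t)=\Pr(C\ge t)$, and it satisfies (D1).

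More generally, let $Z$ be constant in time and $C=C_1\wedge C_2$. Suppose that $C_1$ is independent of $(T,C_2)$ given $Z$, and that $C_2$ is independent of $Z$ given $T$. The factorization in (B) then holds with $q(t,z)=\Pr(C_1\ge t\mid Z=z)$. If the cause of censoring is recorded, $q$ can be estimated in the usual ways. It suffices that, on each $[0,\tau]$ with $S(\tau)>0$, $q$ be bounded below and the estimate be uniformly consistent. Taking $C_2=\infty$ gives conditionally independent censoring.

Assumption (C) holds if $\hat F\to F$ in total variation. By Scheff\'e's lemma, this covers a consistent fit of a parametric family whose densities are continuous in the parameter. If we only know that $\sup_t|\hat F(t)-F(t)|\toP0$, then (C) holds provided that $n/k$ grows slowly enough.

A study that stops at a time $\tau$ with $S(\tau)>0$ is also covered. Replace each $T>\tau$ by an independent uniform time in $(\tau,\tau+1)$, count it as observed if $C\ge\tau$, and set $Z(t)=0$ for $t>\tau$. The root of $U$ is then the limit in Property \ref{old}, and independent censoring still satisfies (D1).

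In the proofs, $K$ denotes constants that depend only on $d$ and on upper bounds for $|\beta^*|$, $1/\kappa$ and $V$. A step function has finitely many jumps. We write $\K$ for the $\sigma$-field generated by $N$ and the knots, $E_\K$ for expectation given $\K$, and
\[
\mu(\cdot)=\Pr(O\in\cdot\,,\Delta=1),\qquad D_j=\mu(I_j),\qquad w_j=F(I_j),\qquad R_j=\mu(\cdot\mid I_j).
\]

\subsection{Conditional inference}

\begin{theorem}\label{cons}
Assume (B) and (C), and let $k\to\infty$ with $k/n\to0$.
\begin{enumerate}[(i)]
\item Under (A), $\hat\beta\toP\beta^*$.
\item Suppose that model \eqref{model} holds with $\beta_0$ measurable and $|\beta_0|\le V$, and that $v(0,t)$ is positive definite for $F$-almost every $t$. Then $\bar\beta\toP E[\beta_0(T)]$.
\end{enumerate}
\end{theorem}

\begin{proof}
If the censoring mechanism were known, we could use the measure
\begin{equation}\label{oracle}
P^\circ=\frac1n\sum_i\frac{\Delta_i}{\pi(T_i)q(O_i)}\,\delta_{O_i}.
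\end{equation}
We first show that
\begin{equation}\label{tv}
\|\hat P-P^\circ\|\toP0 .
\end{equation}
Fix $\varepsilon>0$. Since $1/\pi$ is integrable for $\pi\,dF$, there is a step function $\chi\ge0$ with $\int|\chi\pi-1|\,dF<\varepsilon$ which vanishes beyond some $\tau$ with $S(\tau)>0$. Put $Q=n^{-1}\sum_i\Delta_i\chi(T_i)\hat q_i^{-1}\delta_{O_i}$. By (B) and the law of large numbers, $\|Q-P^\circ\|\le\varepsilon+o_P(1)$.

Remove from $Q$ the knots and the blocks that contain a jump of $\chi$. This removes $O(n/k+k)=o(n)$ failures, so the last bound remains true by Lemma \ref{lln}(a). On each block, $Q$ and $\hat P$ are now multiples of the same probability measure. Hence
\[
\|\hat P-Q\|=\sum_j|\hat F(I_j)-Q(I_j)|\le\sum_j|\hat F(I_j)-w_j|+\sum_j|w_j-P^\circ(I_j)|+\|P^\circ-Q\| .
\]
The two sums on the right tend to zero, by (C) and by Lemma \ref{lln}(b) applied to $P^\circ$. This proves \eqref{tv}.

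Lemma \ref{lln}(b) now gives $U^{\hat P}(\beta^*)\toP0$ and $A^{\hat P}(\beta^*)\toP A$. Part (i) follows from Lemma \ref{score}(a).

For (ii), let $l(\beta,t)=\beta'e(\beta_0(t),t)-\log y_0(\beta,t)$, and let $\hat l_j(\beta)$ be the criterion that defines $\hat\beta_j$. By Lemma \ref{lln}(b), $\sum_j|\hat l_j(\beta)-\int_{I_j}l(\beta,t)\,dF(t)|\toP0$ for each $\beta$. The Lipschitz constants of the summands add up to at most $4$. Using a finite net, we obtain
\[
\sum_j\sup_{|\beta|\le V}\Big|\hat l_j(\beta)-\int_{I_j}l(\beta,t)\,dF(t)\Big|\toP0 .
\]
Take a step function $\chi$ with $|\chi|\le V$ and $\int|\chi-\beta_0|\,dF<\varepsilon$. It is constant on all but a bounded number of blocks, and $\max_jw_j\toP0$ by Lemma \ref{blocks}(c). Since $\hat\beta_j$ is a maximizer,
\[
\int l(\hat\beta_{j(t)},t)\,dF\ge\int l(\chi(t),t)\,dF-o_P(1)\ge\int l(\beta_0(t),t)\,dF-2\varepsilon-o_P(1).
\]
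The gradient of $l(\cdot,t)$ vanishes at $\beta_0(t)$ and its Hessian is $-v(\cdot,t)$. So $l(\beta_0(t),t)-l(\beta,t)\ge c(t)|\beta-\beta_0(t)|^2$ for $|\beta|\le V$, where $c>0$ $F$-almost everywhere. As $\varepsilon$ is arbitrary and the coefficients are bounded, $\int|\hat\beta_{j(t)}-\beta_0(t)|\,dF\toP0$. Together with (C), this proves (ii).
\end{proof}

We turn to rates of convergence, for which we take $q=1$. A known $q\ge c>0$ reduces to this case if each observed failure is retained with probability $c/q(O_i)$.

Let $p$ be the quantile function of $\pi(T)$, and let $\ell(u)=1+\log(1/u)$. Define $a_n$ by $\int_0^{a_n}p=1/n$, with $a_n=1$ if there is no solution, and put
\begin{equation}\label{rho}
\rho_n^2=a_n^2\,\ell(a_n)^2+\frac1n\int_{a_n}^1\frac{\ell(u)^2}{p(u)}\,du .
\end{equation}

\begin{theorem}\label{rate}
Assume (A) and (D), and let $\hat F=F$. For all $n$ and $k$,
\[
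E\big[1\wedge|\hat\beta-\beta^*|\big]\le Kk\rho_n .
\]
\end{theorem}

Any fixed $k$, for example $k=1$, thus gives the rate $\rho_n$ with no knowledge of $\pi$. By the Cauchy--Schwarz inequality, $a_n^2\ell(a_n)^2\le n^{-1}\int_0^{a_n}\ell^2/p$. It follows that $\rho_n=O(n^{-1/2})$ if and only if $\int_0^1\ell^2/p<\infty$. When $p(u)\asymp u^\gamma$,
\[
\rho_n\asymp n^{-1/2}\ \ (\gamma<1),\qquad
\rho_n\asymp n^{-1/2}\log^{3/2}n\ \ (\gamma=1),\qquad
\rho_n\asymp n^{-1/(1+\gamma)}\log n\ \ (\gamma>1).
\]

The proof rests on a martingale indexed by the blocks. We drop the argument $\beta^*$ from the notation. Let $\hat R_j$ be the empirical law of the members of block $j$, so that $\hat P$ equals $\bar P=\sum_jw_j\hat R_j$ when $\hat F=F$. Put $S_j=\sum_{l\ge j}w_l$, $L_j=\ell(S_j)$ and $L=1+\Lambda$. Then $L_j\le L$ on $I_j$. Comparing the terms $l<j$ with an integral gives
\begin{equation}\label{sums}
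\sum_{l\le j}\frac{w_l}{S_l}\le L_j,\qquad \sum_{l\le j}\frac{w_l}{S_l^2}\le\frac2{S_j}.
\end{equation}
Let $b_j$ be $\|R_j-P(\cdot\mid I_j)\|$ under (D1), and the oscillation of $\beta_0$ on $I_j$ under (D2). Define
\begin{gather*}
\sigma^2=\sum_jw_j^2L_j^2,\qquad B=\sum_jw_jL_j\Big(b_j+\frac{w_j}{S_j}\Big),\qquad
M=\sum_jw_j(\hat R_j-R_j)\varphi_j,\\
\varphi_j(O)=Z(T)-e(T)-\sum_{l<j}\frac{w_l}{k_lS_l}\sum_{i\in l}\psi_{T_i}(O)\qquad(T\in I_j).
\end{gather*}

\begin{lemma}\label{expand}
Under (A) and (D), on the event $J\ge1$,
\[
E_\K|M|^2\le K\sigma^2,\qquad E_\K|U^{\bar P}-M|+E_\K|A^{\bar P}-A|^2\le KB .
\]
\end{lemma}

\begin{proof}
Given $\K$, the function $\varphi_j$ depends only on earlier blocks, and $|\varphi_j|\le KL_j$ by \eqref{sums}. By Lemma \ref{blocks}(a), the terms of $M$ are martingale differences. This gives the first bound.

We need two deterministic estimates. The first is
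\begin{equation}\label{bias}
\big|R_lf-P[f\mid I_l]\big|\le K(b_l+w_l/S_l),
\end{equation}
where $f$ is $Z(T)-e(T)$, or $v(T)$, or a function of $Z(t)$ bounded by $K$ with $t\le t_{l-1}$. Under (D1) this is immediate. Under (D2), the two terms on the left are averages of the same function $s\mapsto E[f\mid T=s]$ over $I_l$, so it is enough to bound its oscillation. The laws of $Z$ given $T\ge s$, for $s\in I_l$, are within $2w_l/S_l$ of each other in total variation. Hence $e$ and $v$ oscillate by at most $Kw_l/S_l$. The law of $Z$ given $T=s$ is obtained from the law given $T\ge s$ by tilting with $\exp\{\beta_0(s)'z\}$. It therefore oscillates by at most $K(b_l+w_l/S_l)$, which proves \eqref{bias}.

For the second estimate, let $t\in I_j$ and $|f|\le K$, and let $Q$ be $P$ or $\bar P$, with $Q(T\ge t)>0$. Since $S_j-w_j\le Q(T\ge t)\le S_j$,
\begin{equation}\label{own}
\Big|Q[f\mid T\ge t]-\frac1{S_j}\sum_{l>j}w_l\,Q[f\mid I_l]\Big|\le K\frac{w_j}{S_j}.
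\end{equation}

Apply \eqref{bias} and \eqref{own} to $f_t=(Z(t)^{\otimes r}\exp\{\beta^{*\prime}Z(t)\})_{r=0,1,2}$. If $t$ is the failure time of a member of block $j$, then
\[
|y^{\bar P}(t)-y(t)|\le K\min\bigg\{1,\ \frac1{S_j}\Big(w_j+B+\Big|\sum_{l>j}w_l(\hat R_l-R_l)f_t\Big|\Big)\bigg\}.
\]
Given $\K$, the blocks $l>j$ are independent of $t$. Thus $\mathcal R=\bar P|y^{\bar P}(T)-y(T)|^2$ satisfies
\begin{equation}\label{quad}
E_\K\mathcal R\le K\sum_j\frac{w_j}{S_j^2}\sum_{l\ge j}w_l^2+K\int_0^1\min\Big(1,\frac{B^2}{s^2}\Big)ds\le KB,
\end{equation}
where we exchanged the sums and used \eqref{sums}.

We have $|A^{\bar P}-A|\le K\mathcal R^{1/2}+|(\bar P-P)v(T)|$. By \eqref{bias}, the last term has conditional second moment at most $K\{\sum_jw_j^2+(1\wedge B)^2\}\le KB$. This gives the bound for $A^{\bar P}$.

Finally, $e^{\bar P}(t)-e(t)=\bar P[\psi_t\mid T\ge t]\,y_0(t)/y_0^{\bar P}(t)$, while $P[\psi_t\mid T\ge t]=0$. By \eqref{bias} and \eqref{own},
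\[
\Big|e^{\bar P}(t)-e(t)-\frac1{S_j}\sum_{l>j}w_l(\hat R_l-R_l)\psi_t\Big|
\le K|y^{\bar P}(t)-y(t)|^2+\frac K{S_j}\Big\{w_j+\sum_{l>j}w_l\Big(b_l+\frac{w_l}{S_l}\Big)\Big\}.
\]
By \eqref{sums}, the $\bar P$-integral of the right side is at most $K(\mathcal R+B)$. Since $U(\beta^*)=0$, \eqref{bias} also shows that $\bar P[Z(T)-e(T)]$ is within $KB$ of $\sum_lw_l(\hat R_l-R_l)[Z(T)-e(T)]$. Subtracting the two expansions gives $|U^{\bar P}-M|\le K(\mathcal R+B)$, and \eqref{quad} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
Write $a=a_n$. We may suppose that $a<1$, since otherwise $\rho_n=1$. Then $ap(a)\ge1/n$. By Lemma \ref{score}(a),
\begin{equation}\label{loss}
1\wedge|\hat\beta-\beta^*|\le K\big(|U^{\bar P}|+|A^{\bar P}-A|^2\big).
\end{equation}
The conditional risk is therefore at most $K(\sigma+B)$. This also holds when $J=0$, since then $\sigma=1$. It remains to bound $E\sigma$ and $EB$.

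Put $g=1/\pi$, so that $dP=g\,d\mu$. We use two facts on rearrangements \citep[Chapter 2]{bennett}. By Ryff's theorem, as $F$ has no atoms, $\pi=p\circ\upsilon$ almost everywhere for a function $\upsilon$ such that $\upsilon(T)$ is uniform on $(0,1)$. By the Hardy--Littlewood inequality, the mean of a product of two nonnegative variables is at most the integral of the product of their decreasing rearrangements. The decreasing rearrangement of $L(T)$ is $\ell$. Note that $\int_0^x\ell\le2x\ell(x)$ and $\int_0^x\ell^2\le5x\ell(x)^2$.

We have $w_jL_j\le\int_{I_j}Lg\,d\mu$. Splitting this integral and applying the Cauchy--Schwarz inequality on $\{\upsilon>a\}$ gives
\[
\sigma\le\int_{\upsilon\le a}L\,dF+\Big(\int_{\upsilon>a}D_{j(t)}\frac{L(t)^2}{\pi(t)}\,dF(t)\Big)^{1/2}.
\]
By Lemma \ref{blocks}(b) and the Hardy--Littlewood inequality,
\[
E\sigma\le2a\ell(a)+\Big(\frac{6k}n\int_0^1\frac{\ell(u)^2}{p(u\vee a)}\,du\Big)^{1/2}\le(2+\sqrt{30k})\rho_n .
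\]

Next, $\sum_jw_j^2L_j/S_j\le3\sigma$. Indeed, $s\ell(s)$ increases on $(0,1]$, so we can choose $x$ with $x\ell(x)=1\wedge\sigma$. The blocks with $S_j\le x$ contribute at most $\int_0^x\ell\le2\sigma$. Other blocks exist only if $\sigma<1$, and they contribute at most $\sigma^2/\{x\ell(x)\}=\sigma$.

Under (D2), $\sum_jw_jL_jb_j\le V\sigma$, and the proof is complete. Under (D1), we may take $\pi=p\circ S$. Let $\Pi$ be the operator that averages over each block with respect to $\mu$. Then
\begin{equation}\label{bD1}
w_jb_j=\int_{I_j}|g-\Pi g|\,d\mu .
\end{equation}
Write $g=g_1+g_2$ with $g_1=1/p(S\vee a)$. Since $0\le g_2\le g\one\{S\le a\}$, the contribution of $g_2$ to $\sum_jw_jL_jb_j$ is at most $2\int_0^a\ell\le4\rho_n$. The function $g_1$ is nondecreasing, bounded by $na$, and constant on the blocks with $S_j\le a$. Its contribution is at most $\ell(a)\int D_{j(t)}\,dg_1(t)$. By Lemma \ref{blocks}(b), this has mean at most $6ka\ell(a)\le6k\rho_n$.
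\end{proof}

For the limit law, let $m(t)=E[\varphi(O)\mid T=t]$ and
\[
\zeta=\frac{\Delta}{\pi(T)}\{\varphi(O)-m(T)\},\qquad
\Sigma=\Var\zeta=E\Big[\frac{\Var\{\varphi(O)\mid T\}}{\pi(T)}\Big].
\]
With $\hat\varphi=\varphi^{\hat P}_{\hat\beta}$, put $\hat\zeta_i=nW_i\{\hat\varphi(O_i)-\hat R_j\hat\varphi\}$ for $i\in j$, and $\hat\zeta_i=0$ for the other subjects.

\begin{theorem}\label{clt}
Assume (A), (D) and (E), and let $\hat F=F$. Then
\[
\sqrt n(\hat\beta-\beta^*)=A^{-1}\frac1{\sqrt n}\sum_i\zeta_i+o_P(1)\ \overset{d}{\longrightarrow}\ \mathcal N(0,A^{-1}\Sigma A^{-1}).
\]
Moreover $\hat A=A^{\hat P}(\hat\beta)\toP A$ and $n^{-1}\sum_i|\hat\zeta_i-\zeta_i|^2\toP0$. In particular, $n^{-1}\sum_i\hat\zeta_i^{\otimes2}$ is consistent for $\Sigma$.
\end{theorem}

\begin{proof}
Put $G=Lg$ and $r=2+\eta/2$. Since $\Lambda(T)$ is exponential, H\"older's inequality gives $\mu G^r=E[L(T)^r\pi(T)^{1-r}]<\infty$. Let $\gamma_j=nD_j/k_j$. By Lemma \ref{blocks}(c), we may restrict all expectations to the $\K$-measurable event $\max_j|\gamma_j-1|\le1/2$. On that event, $k/(2n)\le D_j\le3k/n$.

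\emph{The remainder.} For some $c>0$,
\[
\omega:=\max_jw_jL_j\le(\mu G^r)^{1/r}(3k/n)^{1-1/r}=O(n^{-1/2-c}).
\]
Also $L_J\le\ell(D_J)=O(\log n)$, and $\sum_jw_j^2L_j/S_j\le\omega L_J$ by \eqref{sums}. Under (D2), $\sum_jw_jL_jb_j\le V\omega$. Under (D1), the oscillations of $g$ on the first $J-1$ blocks add up to at most $\inf_{I_J}g\le w_J/D_J$. So \eqref{bD1} gives
\[
\sum_jw_jL_jb_j\le L_Jw_J\big(2+\max_jD_j/D_J\big)\le8\omega .
\]
In both cases $B=o(n^{-1/2})$, and Lemma \ref{expand} yields $U^{\bar P}=M+o_P(n^{-1/2})$.

\emph{The martingale.} Put $\tilde\varphi(O)=\varphi_{j(T)}(O)$ and $\tilde\zeta=\gamma_{j(T)}(\Pi g)(\tilde\varphi-\Pi\tilde\varphi)$. Then $M=n^{-1}\sum'\tilde\zeta(O_i)$, where $\sum'$ runs over the members. We regard $\zeta$ as a function of $O$ on $\{\Delta=1\}$ and show that $E\,\mu|\tilde\zeta-\zeta|^2\to0$.

Fix a value of $O$ with $S(T)>0$. The double sum in $\tilde\varphi(O)$ differs by at most $K\max_jw_j/S(T)^2$ from the $\bar P$-integral of the bounded function $t\mapsto\psi_t(O)\one\{t\le T\}/S(t)$. By \eqref{tv} and Lemma \ref{lln}(b), $\tilde\varphi(O)\toP\varphi(O)$. Both are bounded by $KL(T)$, so $E\,\mu|\tilde\varphi-\varphi|\to0$.

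The operator $\Pi$ is a contraction, and it leaves a step function unchanged outside a bounded number of blocks. Hence $\Pi f\to f$ in $L^1(\mu)$, in probability, for every integrable function $f$ of $T$. This applies to $g$ and $m$, and $\Pi\varphi=\Pi m$. It follows that $\tilde\zeta\to\zeta$ in measure for $\Pr\otimes\mu$. Since $|\tilde\zeta|\le K\Pi G$, $|\zeta|\le KG$ and $\mu(\Pi G)^r\le\mu G^r$ with $r>2$, the convergence holds in $L^2$.

Both $\tilde\zeta$ and $\zeta$ have mean zero under each $R_j$. By the martingale property,
\begin{equation}\label{l2}
E\Big|\frac1{\sqrt n}{\sum}'\{\tilde\zeta(O_i)-\zeta_i\}\Big|^2
=E\Big[\frac1n{\sum}'|\tilde\zeta(O_i)-\zeta_i|^2\Big]\le2E\,\mu|\tilde\zeta-\zeta|^2\to0 .
\end{equation}
There are $o(n)$ knots and $\mu G^2<\infty$, so $n^{-1}\sum_{\rm knots}G(T_i)^2\toP0$ by Lemma \ref{lln}(a). Given all the pairs $(T_i,\Delta_i)$, the $\zeta_i$ are independent, centred and bounded by $KG(T_i)$. The knots are therefore negligible, and $M=n^{-1}\sum_i\zeta_i+o_P(n^{-1/2})$.

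By Theorem \ref{cons} and Lemma \ref{lln}(b), $\hat A\toP A$ and $U^{\bar P}(\beta^*)=\{A+o_P(1)\}(\hat\beta-\beta^*)$. This proves the expansion and the limit law.

\emph{The estimated residuals.} We may suppose that $|\hat\beta-\beta^*|\le1$. In view of \eqref{l2}, it is enough to show that the right side of
\begin{equation}\label{res}
\frac1n{\sum}'|\hat\zeta_i-\tilde\zeta(O_i)|^2\le K\mu\big[(\Pi g)^2\epsilon_{j(T)}\big],\qquad
\epsilon_j=\hat R_j|\hat\varphi-\varphi_j|^2+|(\hat R_j-R_j)\varphi_j|^2,
\end{equation}
tends to zero. On $I_j$ we have $\Lambda^{\bar P}\le L_j+\Lambda^{\hat R_j}$, so Lemma \ref{score}(b) gives $\epsilon_j\le KL_j^2$. The integrand in \eqref{res} is thus at most $K(\Pi G)^2$, and it is uniformly integrable.

Fix $\tau$ with $S(\tau)>0$ and put $\delta(t)=|y^{\bar P}(\hat\beta,t)-y(t)|$. For a member $i$ of a block $I_j\subset[0,\tau]$, the definitions give
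\[
|\hat\varphi(O_i)-\varphi_j(O_i)|\le KS(\tau)^{-2}\big\{\delta(T_i)+\bar P\delta(T)+|\hat\beta-\beta^*|+\max_lw_l\big\}.
\]
On these blocks the second term of $\epsilon_j$ has conditional mean at most $KL(\tau)^2/k$. By Lemma \ref{lln}(b), the sum of $w_j\epsilon_j$ over them tends to zero in probability. Since $D_j\le w_j$ and $\tau$ is arbitrary, $\epsilon_{j(T)}\to0$ in measure. This completes the proof.
\end{proof}

\subsection{Marginal inference}

We now account for the error in $\hat F$. The estimate may come from a registry, a posterior distribution or the sample itself, since we assume nothing about its dependence on the data. Let $d_H$ be the Hellinger distance, $d_H^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$.

\begin{theorem}\label{marg}
Assume (A) and (D).
\begin{enumerate}[(i)]
\item For any $\hat F$, consistent or not, and all $n$ and $k$,
\[
E\big[1\wedge|\hat\beta-\beta^*|\big]\le K\{k\rho_n+E\,d_H(\hat F,F)\}.
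\]
\item Assume also (E). Let the distributions $F_\theta$ have densities $f_\theta$ that are positive on the same set, with $\theta\mapsto\sqrt{f_\theta}$ continuously differentiable in $L^2$ near $\theta_0$. Let $s_\theta$ be the score function. If $F=F_{\theta_0}$, $\hat F=F_{\hat\theta}$ and $\hat\theta\toP\theta_0$, then, with $\Gamma=E[m(T)s_{\theta_0}(T)']$,
\[
\hat\beta-\beta^*=A^{-1}\Big\{\frac1n\sum_i\zeta_i+\Gamma(\hat\theta-\theta_0)\Big\}+o_P\big(n^{-1/2}+|\hat\theta-\theta_0|\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The measures $\hat P$ and $\bar P$ differ only in their block masses, so $d_H(\hat P,\bar P)\le d_H(\hat F,F)$. By both parts of Lemma \ref{score}, inequality \eqref{loss} holds with $Kd_H(\hat F,F)$ added to its right side. This proves (i).

For (ii), let $P_\theta=\sum_jF_\theta(I_j)\hat R_j$, and let $\bar s_\theta$ be the block average of $s_\theta$ under $F_\theta$. By Lemma \ref{score}(b),
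\[
\frac{\partial}{\partial\theta'}U^{P_\theta}(\beta)=P_\theta\big[\varphi_\beta^{P_\theta}\,\bar s_\theta'\big].
\]
Take any random sequence $(\beta_n,\theta_n)\toP(\beta^*,\theta_0)$ and put $Q=P_{\theta_n}$. By \eqref{tv}, Lemma \ref{lln}(b) applies to $Q$. Choose a step function $\chi$ with $\|s_{\theta_0}-\chi\|_{L^2(F)}<\varepsilon$ which vanishes beyond some $\tau$ with $S(\tau)>0$. Continuous differentiability gives $\|s_{\theta_n}-\chi\|_{L^2(F_{\theta_n})}\le\varepsilon+o_P(1)$. Block averaging is a contraction and changes $\chi$ only on a set of vanishing mass. Hence $\|\bar s_{\theta_n}-\chi\|_{L^2(Q)}\le\varepsilon+o_P(1)$.

With probability tending to one, $Q|\varphi^Q_{\beta_n}|^2\le K$ by Lemma \ref{score}(b), and $|\varphi^Q_{\beta_n}|\le K/S(\tau)$ on $\{T\le\tau\}$. Lemma \ref{lln}(b) gives $Q[\varphi^Q_{\beta_n}\chi']\toP P[\varphi\chi']$. Letting $\varepsilon\to0$, we see that the derivative in $\theta$ at $(\beta_n,\theta_n)$ tends to $\Gamma$. The derivative in $\beta$ tends to $-A$. Since $\hat\beta$ is consistent, the mean value theorem gives
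\[
0=U^{\bar P}(\beta^*)-\{A+o_P(1)\}(\hat\beta-\beta^*)+\{\Gamma+o_P(1)\}(\hat\theta-\theta_0).
\]
The expansion of $U^{\bar P}(\beta^*)$ in the proof of Theorem \ref{clt} finishes the argument.
\end{proof}

\section{Efficiency under informative censoring}\label{Eff}

We first show that the rate in Theorem \ref{rate} cannot be improved for any distribution of $\pi(T)$. This remains so for estimators that know $\pi$ and use the censored observations.

\begin{theorem}\label{lower}
Fix $n$, $F$ and a quantile function $p$ with values in $(0,1]$. There are two laws with marginal $F$ and a common $\pi$, such that $\pi(T)$ has quantile function $p$, with the following properties. Both satisfy (A) and (D2) with $q=1$, $d=V=1$, $\kappa\ge1/2$ and $|\beta^*|\le1$. For every estimator $\check\beta$ based on $(X_i,\Delta_i,Z_i)_{i\le n}$, one of them gives
\[
\Pr\big(|\check\beta-\beta^*|\ge\rho_n/80\big)\ge2/5 .
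\]
\end{theorem}

\begin{proof}
We use Le Cam's two-point method. With $a=a_n$, let $h(u)=a\ell(a)/\rho_n$ for $u\le a$, and $h(u)=\ell(u)/\{n\rho_np(u)\}$ for $u>a$. When $a<1$ we have $ap(a)\ge1/n$, so $h$ is nonincreasing and at most $1$. By \eqref{rho},
\begin{equation}\label{hint}
\int_0^1h\ell\ge\rho_n,\qquad\int_0^1h^2p\le\frac1n .
\end{equation}
Let $\upsilon=2\min(F,S)$, so that $\upsilon(T)$ is uniform, and take $\pi=p\circ\upsilon$. Given $(T,Z)$, let $C=\infty$ with probability $\pi(T)$, and $C=0$ otherwise. The covariate takes the values $\pm1$. Under the first law $E[Z\mid T]=0$, so that $\beta_0=\beta^*=0$ and $\kappa=1$. Under the second,
\[
E[Z\mid T=t]=\nu(t):=\tfrac15\,\mathrm{sign}\{S(t)-F(t)\}\,h(\upsilon(t)).
\]

Both $\nu$ and $\bar\nu(t)=E[Z\mid T\ge t]$ are nonincreasing, with values in $[-1/5,1/5]$. Model \eqref{model} holds with $\beta_0=\artanh\nu-\artanh\bar\nu$. The supremum norm of this function is at most $2\artanh(1/5)$, and its variation is at most $4\artanh(1/5)<1$. We have $e(\beta,t)=\tanh\{\beta+\artanh\bar\nu(t)\}$ and $v=1-e^2$. So $U$ has a root with $|\beta^*|\le\sup|\beta_0|$, and $\kappa\ge1-(3/5)^2>1/2$.

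Fubini's theorem gives
\begin{equation}\label{U0}
U(0)=E[Z\{1+\log S(T)\}].
\end{equation}
Here $EZ=0$ by symmetry. Also $\log\{(2-u)/u\}\ge\ell(u)/2$ for $u\le1/2$, and $h\ell$ is nonincreasing. Therefore
\[
U(0)=\frac1{10}\int_0^1h(u)\log\frac{2-u}u\,du\ge\frac1{20}\int_0^{1/2}h\ell\ge\frac1{40}\int_0^1h\ell\ge\frac{\rho_n}{40}.
\]
Since $-1\le U'<0$, the second law has $\beta^*\ge\rho_n/40$.

By symmetry, a censored subject has $Z=\pm1$ with equal probabilities under both laws. For an observed failure, the likelihood ratio is $1+Z\nu(T)$. The $\chi^2$ divergence for one observation is thus $E[\pi(T)\nu(T)^2]\le1/(25n)$, by \eqref{hint}. For the whole sample, the probabilities of any event under the two laws differ by at most $\frac12\{\exp(1/25)-1\}^{1/2}<1/5$. The two events on which $\check\beta$ is at distance less than $\rho_n/80$ from the respective values of $\beta^*$ are disjoint. Hence the two error probabilities add up to at least $4/5$.
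\end{proof}

We next consider the asymptotic variance. Let $\mathcal M$ be the model in which $F$ is known, $\Pr(\Delta=1\mid O)$ is an unknown function of $T$, and there is no other restriction. We use the standard fact that the efficient influence function is the projection of any gradient of the parameter on the tangent space \citep[Chapter 3]{bickel}.

In a comparison of several groups, the group labels of censored subjects carry some information, which a regression adjustment recovers. Let $\alpha(Z)$ be the vector of indicators of all groups but one, and $\bar\alpha$ its mean over the $n$ subjects. Put
\[
\hat\xi_i=\alpha(Z_i)-\bar\alpha-nW_i\{\alpha(Z_i)-\hat R_j\alpha\},
\]
where the last term is present only if $i$ is a member of a block $j$. Let $\hat H$ be the least squares coefficient matrix in the regression of $\hat\zeta_i$ on $\hat\xi_i$, and define
\[
\hat\beta_{\rm eff}=\hat\beta-\hat A^{-1}\hat H(\bar\alpha-\hat P\alpha).
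\]

\begin{theorem}\label{eff}
Assume the conditions of Theorem \ref{clt}.
\begin{enumerate}[(i)]
\item If nothing but $\Delta$ is recorded for censored subjects, $\hat\beta$ is semiparametrically efficient in $\mathcal M$.
\item Suppose that $Z$ is constant in time and takes finitely many values, each with positive probability. Suppose that $\pi(T)<1$ almost surely and that, given $O$ and $\Delta=0$, $C$ has a positive density on $(0,T)$. Then $\hat\beta_{\rm eff}$ is semiparametrically efficient in $\mathcal M$ for the observations $(X,\Delta,Z)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The unknown components are the law of $O$ given $T$, the function $\pi$, and the law of $C$ given $O$ and $\Delta=0$. Their scores are generated by bounded functions of the three forms
\[
u(O)\ \text{ with }E[u\mid T]=0,\qquad\{\Delta-\pi(T)\}c(T),\qquad
(1-\Delta)r(C,O)\ \text{ with }E[r\mid O,\Delta=0]=0 .
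\]
The tangent space is the closed span of their conditional expectations given the observation. Differentiating $U^{(1+\varepsilon u)P}$ at $\varepsilon=0$ shows that $\beta^*$ has derivative $A^{-1}E[\varphi u]=A^{-1}E[\zeta u]$ along a score of the first form. It is constant along the other two, and these are orthogonal to $\zeta$. So $A^{-1}\zeta$ is a gradient.

In case (i), $E[u\mid\Delta=0]=0$, so the observed score that corresponds to $u$ is $\Delta u$. Truncating $(\varphi-m)/\pi$ and centring it given $T$ shows that $\zeta$ is an $L^2$ limit of such scores. It therefore lies in the tangent space.

In case (ii), let $\Xi=\Delta\,\Xi_1(O)+(1-\Delta)\,\Xi_0(C,Z)$ be centred, square integrable and orthogonal to the tangent space. Orthogonality to the third family means that, on $\{\Delta=0\}$, $\Xi_0(C,Z)$ is almost surely a function of $O$. By the positivity of the density, it is a function $\Xi_0(Z)$ of $Z$ alone. The second family gives $E[\Xi_1-\Xi_0\mid T]=0$. The first shows that $\pi\Xi_1+(1-\pi)\Xi_0$ is a function of $T$, which must then be $E[\Xi_0\mid T]$. Thus $\Xi$ is a linear combination of the coordinates of
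\[
\xi=\alpha(Z)-E\alpha(Z)-\frac\Delta{\pi(T)}\big\{\alpha(Z)-E[\alpha(Z)\mid T]\big\}.
\]
Conversely, $\xi$ is orthogonal to all three families. Its values on $\{\Delta=0\}$ show that its variance is nonsingular. The efficient influence function is therefore $A^{-1}(\zeta-H\xi)$, where $H=E[\zeta\xi'](\Var\xi)^{-1}$.

By \eqref{bias}, $(\bar P-P)\alpha$ is within $KB$ of $\sum_jw_j(\hat R_j-R_j)\alpha$. Repeat the proof of Theorem \ref{clt} with the fixed bounded function $\alpha$ in place of $\varphi_j$, $\varphi$ and $\hat\varphi$. It gives
\[
\bar\alpha-\bar P\alpha=\frac1n\sum_i\xi_i+o_P(n^{-1/2}),\qquad\frac1n\sum_i|\hat\xi_i-\xi_i|^2\toP0 .
\]
Hence $\hat H\toP H$, and $\hat\beta_{\rm eff}$ is asymptotically linear with the efficient influence function.
\end{proof}

\section{An illustration of the role of marginal survival}\label{Ill}

Consider two populations in which $Z=\pm1$ and $T$ is uniform within each of four intervals, as in Table \ref{tab}. Given $(T,Z)$, a subject is followed until failure with probability $\pi(T)$, and is otherwise lost at time $0$. Censoring is independent in population I and informative in population II.

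\begin{table}[ht]
\centering
\caption{Two populations with the same observable distribution.}\label{tab}
\begin{tabular}{|l|c|c|c|c|}
\hline
Interval & $(0,1]$ & $(1,2]$ & $(2,3]$ & $(3,4]$\\
\hline
$E[Z\mid T]$ in both populations & $1/2$ & $0$ & $1/2$ & $-1/2$\\
\hline
Probability in population I & $0.50$ & $0.46$ & $0.02$ & $0.02$\\
$\pi$ in population I & $1/2$ & $1/2$ & $1/2$ & $1/2$\\
\hline
Probability in population II & $0.25$ & $0.48$ & $0.26$ & $0.01$\\
$\pi$ in population II & $1$ & $23/48$ & $1/26$ & $1$\\
\hline
\end{tabular}
\end{table}

In both populations, a failure is observed in the four intervals with probabilities $0.25$, $0.23$, $0.01$ and $0.01$, and $E[Z\mid\Delta=0]=1/4$. The two laws of $(X,\Delta,Z)$ are therefore the same. By \eqref{U0}, an interval on which $S$ falls from $s$ to $s'$ contributes $E[Z\mid T](s\log s-s'\log s')$ to $U(0)$. To three decimals, $U(0)=0.187$ in population I and $U(0)=-0.023$ in population II. Thus $\beta^*$ is positive in the first population and negative in the second. No estimator based on the sample alone can be consistent for its sign in both.

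Giving the correct marginal to the estimator $\tilde\beta$ of Property \ref{old} does not repair this. In population II the data have the same law as in population I, so the population version of its score at $\beta=0$ is
\[
\int\big\{E_{\rm I}[Z\mid T=t]-E_{\rm I}[Z\mid T\ge t]\big\}\,S_{\rm II}(t)\,d\Lambda_{\rm I}(t).
\]
The integrand is positive on the first and third intervals and zero on the others. The root of this score is positive, which is the wrong sign. In contrast, both populations satisfy (A), (D2) and the moment condition in (E). With the correct marginal, $\hat\beta$ is $\sqrt n$-consistent and asymptotically normal in each.

\section{Discussion}

Under independent censoring, a marginal model does the same job as the Kaplan--Meier estimate. Under informative censoring it does more, because it identifies an average effect that the sample cannot identify. The resulting estimator needs no model for the dependence between $C$ and $T$, no smoothness of $\pi$ and no truncation of the time axis.

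This robustness has a cost. When censoring is informative, $\hat F$ must in general come from outside the study and describe the same population. An error in $\hat F$ can bias $\hat\beta$ even under proportional hazards, although Theorem \ref{marg} bounds its effect. The optimality results concern the model that allows informative censoring. If censoring is known to be independent, estimators that use the observed risk sets may be more precise.

We have assumed bounded covariates throughout. For $\bar\beta$, and for an estimated factor $q$, we have proved consistency only. Rates in those two cases remain to be studied, as does the extension of Theorem \ref{eff}(ii) to continuous covariates.

\appendix
\section{Appendix}

\begin{lemma}[Blocks]\label{blocks}
Assume (B).
\begin{enumerate}[(a)]
\item Given $\K$, the blocks are independent, and the members of block $j$, taken in random order, are an i.i.d.\ sample from $R_j$.
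\item $E\,D_{j(t)}\le6k/n$ for every $t>0$.
\item If $k\to\infty$ and $k/n\to0$, then $\sum_j|D_j-k_j/n|\toP0$ and $\max_jw_j\toP0$. If also $k/\log n\to\infty$, then $\max_j|nD_j/k_j-1|\toP0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $N$, the observed failures are i.i.d.\ with law $\mu/\|\mu\|$, and their times have a continuous distribution. Part (a) is the usual conditional independence property of order statistics.

For (b), suppose that the part of $I_{j(t)}$ to the right of $t$ has $\mu$-mass greater than $x$. Then a fixed interval of mass $x$ contains at most $2k$ observed failures. The mean mass of that part is therefore at most $\int_0^1\Pr\{\mathrm{Bin}(n,x)\le2k\}\,dx\le(2k+1)/(n+1)$. The same holds on the left.

For (c), $N/n\toP\|\mu\|>0$. Given $N$ with $J\ge2$, the ratio $D_j/\|\mu\|$ has the $\mathrm{Beta}(k_j+1,N-k_j)$ law. Its mean is $(k_j+1)/(N+1)$, and its standard deviation is at most $\sqrt{k_j+1}/(N+1)$. Summing over $j$ proves the first claim. In particular $\max_jD_j\toP0$, and $\max_jw_j\toP0$ follows because $P\ll\mu$. For the last claim, write the beta variables as sums of $k_j+1$ standard exponentials divided by their total. For $0<\varepsilon<1$, each sum has relative deviation greater than $\varepsilon$ with probability at most $2\exp(-k\varepsilon^2/8)$. There are at most $n$ such sums.
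\end{proof}

\begin{lemma}[Stability of the score]\label{score}
Assume (A).
\begin{enumerate}[(a)]
\item Let $Q$ and $Q'$ be probability measures with $|A^Q(\beta^*)-A|\le\kappa/2$. Put $c=\kappa\exp(-2)/2$ and
\[
\varepsilon=|U^Q(\beta^*)|+\sup_{|\beta-\beta^*|\le1}|U^{Q'}(\beta)-U^Q(\beta)|.
\]
If $\varepsilon<c$, then $U^{Q'}$ has a root, and all its roots lie within $\varepsilon/c$ of $\beta^*$.
\item Let $Q$ put masses $Q_i>0$ on finitely many points $O_i$ with distinct failure times, and let $|\beta-\beta^*|\le1$. Then
\[
\frac{\partial U^Q(\beta)}{\partial Q_i}=\varphi^Q_\beta(O_i),\qquad
|\varphi_\beta^Q|\le K\{1+\Lambda^Q(T)\},\qquad Q[\Lambda^Q(T)^2]\le2\|Q\|.
\]
Any two probability measures $Q,Q'$ on these points satisfy $|U^Q(\beta)-U^{Q'}(\beta)|\le Kd_H(Q,Q')$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The matrix $v^Q(\beta,t)$ is the variance of $Z(t)$ under an exponentially tilted law. For $|\beta-\beta^*|\le1$, this law has density at least $\exp(-2)$ with respect to the one at $\beta^*$. So $A^Q(\beta)$ has smallest eigenvalue at least $c$. On a sphere $|\beta-\beta^*|=r$ with $\varepsilon/c<r\le1$, we obtain $(\beta-\beta^*)'U^{Q'}(\beta)\le\varepsilon r-cr^2<0$. As $U^{Q'}$ is the gradient of a concave function, it has a root inside the sphere and none outside.

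(b) The derivative of $e^Q(\beta,t)$ with respect to $Q_i$ is $\one\{T_i\ge t\}\psi^Q_{\beta,t}(O_i)/Q(T\ge t)$. This gives the first formula, and the second follows from $|\psi^Q_{\beta,t}|\le K$. Order the points by failure time and let $\lambda_l=Q_l/\sum_{i\ge l}Q_i$. Then
\[
Q[\Lambda^Q(T)^2]\le2\sum_{l\le l'}\lambda_l\lambda_{l'}\sum_{i\ge l'}Q_i=2\sum_l\lambda_l\sum_{l'\ge l}Q_{l'}=2\|Q\|.
\]
For the last assertion, we may suppose by continuity that all masses are positive. Join $Q$ to $Q'$ by the measures $Q^s$ with masses $\{(1-s)\sqrt{Q_i}+s\sqrt{Q_i'}\}^2$, which satisfy $\|Q^s\|\le1$. By the Cauchy--Schwarz inequality,
\[
\Big|\frac d{ds}U^{Q^s}(\beta)\Big|\le2d_H(Q,Q')\big(Q^s|\varphi^{Q^s}_\beta|^2\big)^{1/2}\le Kd_H(Q,Q').\qedhere
\]
\end{proof}

\begin{lemma}[Laws of large numbers]\label{lln}
Assume (B), let $k\to\infty$ with $k/n\to0$, and let $P^\circ$ be given by \eqref{oracle}.
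\begin{enumerate}[(a)]
\item If $f\in L^1(\mu)$, the sum of $|f(O_i)|/n$ over any data-dependent set of $o(n)$ observed failures tends to zero in probability. In particular, such a set has $P^\circ$-mass $o_P(1)$.
\item Let $Q_n$ be random measures on the observed failures with $\|Q_n-P^\circ\|\toP0$. Let $\beta_n\toP\beta$, and let $f$ be bounded. Then the three quantities
\[
\sum_j|(Q_n-P)[f\one_{I_j}]|,\qquad Q_n|y^{Q_n}(\beta_n,T)-y(\beta,T)|,\qquad
Q_n\big[1\wedge|\varphi^{Q_n}_{\beta_n}-\varphi_\beta|\big]
\]
tend to zero in probability. Consequently $Q_nf\toP Pf$, $U^{Q_n}(\beta_n)\toP U(\beta)$ and $A^{Q_n}(\beta_n)\toP A(\beta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The sum in (a) is at most $x\,o(1)+n^{-1}\sum_i\Delta_i|f(O_i)|\one\{|f(O_i)|>x\}$. The last term has arbitrarily small mean when $x$ is large.

For the first quantity in (b), it suffices to take $Q_n=P^\circ$. If $f_1$ is bounded, Lemma \ref{blocks}(a) gives
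\[
E_\K\sum_j\Big|\frac1n\sum_{i\in j}\{f_1(O_i)-R_jf_1\}\Big|\le k^{-1/2}\sup|f_1| .
\]
With Lemma \ref{blocks}(c), this shows that $\sum_j|n^{-1}\sum_{i\in j}f_1(O_i)-\mu[f_1\one_{I_j}]|\toP0$. Truncation extends this to all $f_1\in L^1(\mu)$, and we take $f_1=f/(\pi q)$.

In the other two quantities, the integrands are bounded when $|\beta_n-\beta|\le1$, and $Q_n(T>\tau)\toP S(\tau)$. We may therefore restrict them to $\{T\le\tau\}$, where $S(\tau)>0$. On that set, $y^Q(\beta,T)$ and $\varphi^Q_\beta$ are Lipschitz functions of $(\beta,Q)$, uniformly in $O$, as long as $\beta$ and $\|Q\|$ are bounded and $Q(T\ge\tau)\ge S(\tau)/2$. So we may again take $Q_n=P^\circ$, and also $\beta_n=\beta$.

By exchangeability, the mean of the second quantity is
\[
E\Big[\frac{\Delta_1}{\pi(T_1)q(O_1)}\,\big|y^{P^\circ}(\beta,T_1)-y(\beta,T_1)\big|\Big].
\]
This tends to zero by the law of large numbers given the first subject, and dominated convergence.

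For the third quantity, replace $\psi^{P^\circ}_{\beta,t}$ by $\psi_{\beta,t}$ and $P^\circ(T\ge t)$ by $S(t)$ in the integral that defines $\varphi^{P^\circ}_\beta$. The error is $o_P(1)$ uniformly on $\{T\le\tau\}$, by the convergence just proved and the Glivenko--Cantelli theorem. Given the first subject, the resulting integral at $O_1$ is an average of independent integrable terms, apart from the negligible term of that subject. It converges to $\int_0^{T_1}\psi_{\beta,t}(O_1)\,d\Lambda(t)$. The same exchangeability argument completes the proof.
\end{proof}

\end{document}
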